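# Iterative Proportional Fitting Converges Whenever the Entropy Is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iterative proportional fitting procedure (IPFP), also known as Sinkhorn's algorithm, on an arbitrary measurable space. The procedure starts from a reference distribution and repeatedly rescales it to match one of finitely many prescribed marginals. The question is whether it converges to the *I-projection*: the distribution with these marginals that is closest to the reference in Kullback–Leibler (KL) divergence.

This conjecture goes back to Kullback (1968). It has been proved for finite spaces, and for general spaces under additional regularity conditions. Adapting the analysis of logit passing by Bateni et al. (2026), we prove (i) convergence in KL divergence and total variation for any number of possibly overlapping marginals, assuming only that some feasible distribution has finite divergence from the reference; (ii) a dimension-free polynomial rate when the optimal potentials are square integrable; and (iii) that convergence to the I-projection can fail if marginals are replaced by two general families of bounded linear constraints.

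## 1. Introduction

How should a joint distribution be adjusted so that it has prescribed marginals? Deming and Stephan (1940) proposed a simple rule for contingency tables: rescale the rows to their targets, then the columns, and repeat. The same rule is the matrix scaling algorithm of Sinkhorn (1967). Ireland and Kullback (1968) connected it to KL minimization, and Kullback (1968) extended it to densities. Csiszár (1975) observed that their convergence argument was incomplete, and gave a proof for finite spaces that covers arbitrary linear constraints.

Current applications go well beyond finite tables. Entropic optimal transport involves unbounded costs, and Schrödinger bridge methods run the procedure on path space (De Bortoli et al., 2021). Rüschendorf (1995) records the conjecture that IPFP converges to the I-projection in general, and verifies it for two marginals under regularity conditions. Later work has weakened these conditions. To our knowledge it has not removed them, even for two marginals.

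### 1.1 Our Contributions

Let $R$ be the reference, $Q^*$ its I-projection, and $P_n$ the $n$-th iterate. Our only standing assumption is that some distribution with the prescribed marginals has finite divergence from $R$. This is needed for the I-projection to be defined.

**Upper Bounds.** We prove the conjecture: $D(Q^*\|P_n)\to0$ (Theorem 3.10). The marginals may be specified by any $m$ sub-σ-algebras, and they may be visited in cyclic, random or greedy order. No topology, moment condition or positivity of $R$ is required.

We also prove a rate (Theorem 3.11). Suppose every $M$ consecutive steps visit all marginals and the optimal potentials have total $L^2$ norm at most $B$. Then $D(Q^*\|P_n)=O(n^{-\alpha})$, where $\alpha>0$ depends only on $m$ and $M$, and the constant only on $m$, $M$ and $B$. The exponent is small, and we do not claim it is sharp.

**Lower Bounds and Hard Instances.** Csiszár's theorem for general linear constraints does not extend even to countable spaces. We give two families of finitely supported constraints for which alternating I-projections converge to a feasible distribution that is not the I-projection (Theorem 4.3).

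### 1.2 From Logit Passing to Proportional Fitting

Bateni et al. (2026), extending Kearns, Roth, and Ryu (2026), analyze a path of agents who each fit a logistic model to local features and an incoming logit. Orthogonality of residuals turns each loss decrease into a KL divergence. Pigeonhole then finds a block of agents who see all features but make little progress, and Pinsker's inequality makes the residual there nearly orthogonal to every feature. Convexity finishes the proof.

We read IPFP as such a path. Each agent sees one marginal, and the log-density $h_n=\log(dP_n/dR)$ plays the role of the logit. Only the last step fails to carry over. Their agents refit the weight on the incoming logit, which makes the residual orthogonal to the current logit. IPFP holds this weight at one. The term $\mathbb E_{P_n}h_n-\mathbb E_{Q^*}h_n$ therefore survives, and Pinsker's inequality cannot control it because $h_n$ is unbounded.

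Two observations replace the missing weight. First, the negative part of each update is square integrable, and the positive parts are controlled by telescoping. Up to a small $L^1$ error, the potentials therefore have $L^2$ norm $O(\sqrt n)$. Second, a potential can be truncated without changing the marginal it depends on. Truncation lets us pair this norm with a Hellinger residual, which is $o(1/\sqrt n)$ on stable blocks.

Our hard instance uses telescoping features $x_n=Z_n-Z_{n-1}$, as does the lower bound of Bateni et al., with a different choice of $Z_n$.

### 1.3 Related Work

For two marginals, Nutz and Wiesel (2023) prove convergence in total variation for continuous costs with an exponential moment. Ghosal and Nutz (2022) obtain rates under growth and tail conditions. Under finite entropy alone, Léger (2021) proves an $O(1/n)$ rate for the *marginals* of the iterates, which does not identify a limit of the joint distributions.

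For more marginals, Di Marino and Gerolin (2020) prove convergence for bounded costs, and Carlier (2022) proves a linear rate. Eckstein and Lakhal (2025) obtain exponential rates for general linear constraints under boundedness and angle conditions. Peyré (2026) derives sublinear rates from bounds on the iterates. Where they apply, these rates are much faster than ours.

The Hilbert space counterpart of our theorem is due to Halperin (1962), and to Sakai (1995) for quasi-periodic orders. Playing the length of a trajectory against one unusually small step is an idea of Jones (1987). The recursion in Theorem 3.11 follows DeVore and Temlyakov (1996), whose method Borodin and Kopecká (2020) applied to cyclic projections. Truncating potentials is a familiar device in two-marginal transport. Finally, iterated I-projections onto general convex sets are known to require a correction (Dykstra, 1985). In our example the constraints are linear equalities.

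## 2. Preliminaries

### 2.1 Divergences

All distributions are probability measures on a measurable space $(\Omega,\mathcal F)$. The KL divergence is $D(P\|P')=\mathbb E_P\log(dP/dP')$ if $P\ll P'$, and $+\infty$ otherwise. The Hellinger distance is defined by
$$H(P,P')^2=\int\big(\sqrt p-\sqrt{p'}\big)^2,$$
where $p,p'$ are densities with respect to a common dominating measure.

We use the following standard facts. The distance $H$ is a metric, with $H\le\sqrt2$ and $H^2\le D$. Neither $H$ nor $D$ increases under restriction to a sub-σ-algebra. Pinsker's inequality bounds total variation distance by $\sqrt{D/2}$.

### 2.2 Marginal Constraints

Fix a reference distribution $R$ and sub-σ-algebras $\mathcal F_1,\dots,\mathcal F_m$, where $m\ge2$. Let $\mu_i$ be a probability measure on $\mathcal F_i$. On a product space, $\mathcal F_i$ may be generated by any subset of the coordinates. Define
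$$\mathcal C=\{Q: Q|_{\mathcal F_i}=\mu_i\text{ for all }i\},\qquad \Lambda=\inf_{Q\in\mathcal C}D(Q\|R).$$
We assume $\Lambda<\infty$. On a convex set that is closed in total variation, a finite infimum of $D(\cdot\|R)$ is attained at a unique point (Csiszár, 1975, Theorem 2.1). For $\mathcal C$, this point is the I-projection $Q^*$.

Write $q=dQ^*/dR$. Unless a subscript says otherwise, $\mathbb E$, $\|\cdot\|_2$ and integrability refer to $Q^*$. We put $z^-=\max(-z,0)$.

### 2.3 Sequential Fitting Protocol

A *schedule* is a sequence $i_1,i_2,\dots$ in $[m]=\{1,\dots,m\}$. Starting from $P_0=R$, IPFP sets
$$P_n=\rho_nP_{n-1},\qquad \rho_n=\frac{d\mu_{i_n}}{d(P_{n-1}|_{\mathcal F_{i_n}})}.$$
We take $\rho_n$ finite and $\mathcal F_{i_n}$-measurable. Let $d_n=\log\rho_n$ where $\rho_n>0$, and $d_n=0$ elsewhere. The *potentials* and their sum are
$$f_{i,n}=\sum_{k\le n:\ i_k=i}d_k,\qquad h_n=\sum_{i=1}^m f_{i,n}=\sum_{k\le n}d_k.$$
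The density $dP_n/dR=\rho_1\cdots\rho_n$ equals $e^{h_n}$ wherever it is positive. We track the *gap*, the *progress* and the *residual*:
$$\Delta_n=D(Q^*\|P_n),\qquad \varepsilon_n=D(P_n\|P_{n-1}),\qquad r_n=\max_iH(P_n|_{\mathcal F_i},\mu_i).$$

## 3. Upper Bounds

We bound the gap in terms of the residual, and then find times at which the residual is small. The starting point is the classical Pythagorean identity for IPFP.

**Lemma 3.1 (Orthogonality and Decomposition).** *Each $P_n$ with $n\ge1$ is well defined, dominates $Q^*$, and agrees with $Q^*$ on $\mathcal F_{i_n}$. Moreover $d_n$ is integrable, $\mathbb Ee^{-d_n}\le1$, and*
$$\varepsilon_n=\mathbb E d_n=\Delta_{n-1}-\Delta_n.$$
*In particular, $\Delta_n$ is nonincreasing and $\sum_n\varepsilon_n\le\Lambda$.*

*Proof.* We have $\Delta_0=\Lambda$. Suppose $\Delta_{n-1}<\infty$. Then $Q^*\ll P_{n-1}$, so $\rho_n$ exists. By construction $P_n$ restricts to $\mu_{i_n}$, and $Q^*(\rho_n=0)=0$. Restriction to $\mathcal F_{i_n}$ gives
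$$\mathbb Ed_n=D\big(\mu_{i_n}\,\|\,P_{n-1}|_{\mathcal F_{i_n}}\big)\le\Delta_{n-1},$$
so $d_n$ is integrable. Since $d_n$ is $\mathcal F_{i_n}$-measurable, $\varepsilon_n=\mathbb E_{P_n}d_n=\mathbb Ed_n$ and $\mathbb Ee^{-d_n}=P_{n-1}(\rho_n>0)\le1$.

Finally, $Q^*\ll P_n$, with density $(dQ^*/dP_{n-1})/\rho_n$ on $\{\rho_n>0\}$. Taking logarithms and expectations gives $\Delta_n=\Delta_{n-1}-\varepsilon_n$. ∎

The density of $Q^*$ need not factor into potentials, so we compare the iterates with distributions that do.

**Definition 3.2 (Comparator).** A *comparator of size $B$* is a distribution $G=e^gR$ with $g=\sum_{i=1}^m g_i$, where $g_i:\Omega\to[-\infty,\infty)$ is $\mathcal F_i$-measurable and $\sum_i\|g_i\|_2\le B<\infty$. Its *error* is $\eta=D(Q^*\|G)=\mathbb E[\log q-g]$.

**Lemma 3.3.** *There are comparators of arbitrarily small error.*

This is standard convex duality, and Appendix A contains a proof. The next lemma shows that KL divergence controls the negative part of a log-density in $L^2$. Let $\psi(z)=e^{-z}-1+z\ge0$.

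**Lemma 3.4 (One-Sided Second Moments).** *If $\ell$ is integrable and $\mathbb Ee^{-\ell}\le1$, then*
$$\mathbb E\psi(\ell)\le\mathbb E\ell\qquad\text{and}\qquad\|\ell^-\|_2^2\le\min\{1,\,2\mathbb E\ell\}.$$

*Proof.* The first claim is immediate. The second follows from the pointwise inequalities $(z^-)^2\le e^{-z}$ and $(z^-)^2\le2\psi(z)$. ∎

In place of Pinsker's inequality we use a bound that is sensitive to the second moment of the test function. It is also proved in Appendix A.

**Lemma 3.5.** *Suppose $H(P|_{\mathcal F_i},\mu_i)\le r$. If $K>0$ and $t$ is $\mathcal F_i$-measurable with $|t|\le K$, then*
$$|\mathbb E_Pt-\mathbb Et|\le\frac{\mathbb Et^2}{K}+2Kr^2.$$
*In particular, $P(W)\le2Q^*(W)+2r^2$ for every $W\in\mathcal F_i$.*

We now come to the convexity step. If $\mathbb E_Pe^u\le1$, Jensen's inequality gives $\mathbb E_Pu\le0$. The following lemma transfers this conclusion approximately to $Q^*$, using moments under $Q^*$ only. For $s\ge0$, let
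$$\omega_K(s)=\min\{s^2/K,\ s\}.$$

**Lemma 3.6 (Truncated Convexity Bound).** *Suppose $H(P|_{\mathcal F_i},\mu_i)\le r$ for all $i$. Let $u=\sum_iu_i$, where $u_i:\Omega\to[-\infty,\infty)$ is $\mathcal F_i$-measurable and integrable. If $\mathbb E_Pe^u\le1$, then for every $K\ge1$,*
$$\mathbb Eu\le(2m+4)\Big(\mathbb E\,\omega_K\Big(\sum_i|u_i|\Big)+mKr^2\Big).$$

*Proof.* Define
$$t_i=\max\{-K,\min\{u_i,K\}\},\qquad W_i=\{|u_i|>K\},\qquad N_i=\mathbb E\,\omega_K(|u_i|).$$
Both $t_i$ and $W_i$ are $\mathcal F_i$-measurable. Checking the cases $|u_i|\le K$ and $|u_i|>K$ pointwise gives
$$\mathbb E|u_i-t_i|\le N_i,\qquad \mathbb Et_i^2/K\le N_i,\qquad KQ^*(W_i)\le N_i.\tag{1}$$

Let $t=\sum_it_i$ and $W=\bigcup_iW_i$. Outside $W$ we have $u=t$, so
$$1\ge\mathbb E_P[e^u\mathbf 1_{W^c}]\ge P(W^c)+\mathbb E_P[t\mathbf 1_{W^c}].$$
Thus $\mathbb E_P[t\mathbf 1_{W^c}]\le P(W)$. On $W$ we have $t\le mK$. Using $K\ge1$, Lemma 3.5 and (1), we get
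$$\mathbb E_Pt\le(m+1)K\sum_iP(W_i)\le2(m+1)\sum_i(N_i+Kr^2).$$

A second application of (1) and Lemma 3.5 yields
$$\mathbb Eu\le\sum_i(N_i+\mathbb Et_i)\le2\sum_i(N_i+Kr^2)+\mathbb E_Pt\le(2m+4)\sum_i(N_i+Kr^2).$$
Finally, $\omega_K(s)/s$ is nondecreasing, so $\omega_K$ is superadditive. Hence $\sum_iN_i\le\mathbb E\,\omega_K(\sum_i|u_i|)$. ∎

We apply this to the difference between the potentials of a comparator and those of an iterate.

**Lemma 3.7 (Gap Bound).** *Fix a comparator of size $B$ and error $\eta$, and let*
$$S_n=2B+2+3\sum_{k\le n}\sqrt{\varepsilon_k}.$$
*For every schedule and every $n\ge0$,*
$$\Delta_n\le9m\eta+12m^2S_nr_n.$$

*Proof.* Put $u_i=g_i-f_{i,n}$, so that $u=g-h_n$. Then $\mathbb E_{P_n}e^u\le\mathbb E_Re^g=1$.

The pointwise statements below hold $Q^*$-almost surely. Let $\ell=\log q-g$ and $\ell_n=\log q-h_n$. Their expectations are $\eta$ and $\Delta_n$, so $\mathbb Eu=\Delta_n-\eta$. Both satisfy the hypothesis of Lemma 3.4, since $\mathbb Ee^{-\ell}=G(q>0)$ and $\mathbb Ee^{-\ell_n}=P_n(q>0)$.

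Because the updates sum to $h_n$,
$$\sum_i|f_{i,n}|\le\sum_{k\le n}|d_k|=h_n+2\sum_{k\le n}d_k^-.$$
The inequality $z\le1+\psi(z)$ gives
$$h_n=g+\ell-\ell_n\le\sum_i|g_i|+1+\psi(\ell)+\ell_n^-.$$
Therefore $\sum_i|u_i|\le U+V$, where
$$U=2\sum_i|g_i|+1+\ell_n^-+2\sum_{k\le n}d_k^-,\qquad V=\psi(\ell).$$
By Lemmas 3.1 and 3.4,
$$\|U\|_2\le2B+2+2\sum_{k\le n}\sqrt{2\varepsilon_k}\le S_n,\qquad\mathbb EV\le\eta.$$

Considering the cases $V\le U$ and $V>U$ shows that $\omega_K(U+V)\le4U^2/K+2V$. Lemma 3.6 now gives, for all $K\ge1$,
$$\Delta_n-\eta\le(2m+4)\big(4S_n^2/K+2\eta+mKr_n^2\big).$$
If $r_n>0$, take $K=S_n/r_n$. This is at least $1$ because $S_n\ge2$ and $r_n\le\sqrt2$. If $r_n=0$, let $K\to\infty$. In both cases
$$\Delta_n\le(4m+9)\eta+(2m+4)(m+4)S_nr_n,$$
and the claim follows from $m\ge2$. ∎

It remains to control the residual. We use the coverage notion of Kearns et al. (2026).

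**Definition 3.8 ($M$-Coverage).** A time $n\ge0$ is *$M$-covered* if $\{i_{n+1},\dots,i_{n+M}\}=[m]$. A schedule satisfies the *$M$-coverage condition* if every time is $M$-covered.

**Lemma 3.9 (Residual Bound via Coverage).** *If $n$ is $M$-covered, then*
$$r_n\le\sum_{k=n+1}^{n+M}\sqrt{\varepsilon_k}\le\sqrt{M(\Delta_n-\Delta_{n+M})}.$$

*Proof.* Given $i$, choose $j\in\{n+1,\dots,n+M\}$ with $i_j=i$. Since $P_j$ restricts to $\mu_i$,
$$H(P_n|_{\mathcal F_i},\mu_i)\le H(P_n,P_j)\le\sum_{k=n+1}^jH(P_k,P_{k-1})\le\sum_{k=n+1}^{j}\sqrt{\varepsilon_k}.$$
The second inequality in the statement follows from Cauchy–Schwarz and Lemma 3.1. ∎

We can now prove the main result.

**Theorem 3.10 (Global Convergence).** *Assume $\Lambda<\infty$. Suppose that, for some $M$, the set $T$ of $M$-covered times $n\ge1$ satisfies $\sum_{n\in T}1/n=\infty$. This holds in particular for the cyclic schedule. Then*
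$$D(Q^*\|P_n)\downarrow0,$$
*and $P_n\to Q^*$ in total variation.*

*Proof.* By Lemmas 3.1 and 3.9,
$$\sum_{n\in T}r_n^2\le M\sum_{n\ge1}\sum_{k=n+1}^{n+M}\varepsilon_k\le M^2\Lambda.$$
Since $\sum_{n\in T}1/n$ diverges, there is a sequence of *stable* times $n\to\infty$ along which $nr_n^2\to0$.

Fix a comparator of size $B$ and error $\eta$. Cauchy–Schwarz gives $S_n\le2B+2+3\sqrt{n\Lambda}$, so $S_nr_n\to0$ along the stable times. As $\Delta_n$ is nonincreasing, Lemma 3.7 implies $\lim_n\Delta_n\le9m\eta$. By Lemma 3.3, $\eta$ can be arbitrarily small. Pinsker's inequality gives convergence in total variation. ∎

**Other schedules.** Suppose the $i_n$ are i.i.d. with full support on $[m]$. By the strong law, the $m$-covered multiples of $m$ almost surely have positive density, so the theorem applies. For the greedy schedule, in which $i_{n+1}$ maximizes $D(\mu_i\|P_n|_{\mathcal F_i})$, we have $r_n^2\le\varepsilon_{n+1}$. Then $\sum_nr_n^2\le\Lambda$, and the same proof applies.

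**Entropic optimal transport.** Let $c\ge0$ be a measurable, possibly infinite cost on a product of $m$ probability spaces. Let $\mu$ be the product measure and $\lambda>0$. Suppose that $\mathbb E_Qc+\lambda D(Q\|\mu)$ is finite for some coupling $Q$. Up to a constant, this objective is $\lambda D(Q\|R)$ with $R\propto e^{-c/\lambda}\mu$. Thus Sinkhorn's algorithm converges to the optimal coupling whenever the optimal value is finite.

The same lemmas give a rate.

**Theorem 3.11 (Global Convergence Rate).** *Assume $\Lambda<\infty$ and the $M$-coverage condition, and let $\alpha=1/(72m^2M+2)$. For every comparator of size $B$ and error $\eta$, and every integer $N\ge1$,*
$$D(Q^*\|P_{NM})\le9m\eta+\Lambda^{1-\alpha}\left(\frac{576\,m^4M(B+1)^2}{N}\right)^{\alpha}.$$
*If $Q^*$ is itself a comparator of size $B$, this holds with $\eta=0$ and $\Lambda\le B$.*

*Proof.* Set
$$A=12m^2,\qquad\gamma=\frac1{3AM},\qquad y_j=\Delta_{jM}-9m\eta,\qquad\sigma_j=\sum_{k=jM+1}^{(j+1)M}\sqrt{\varepsilon_k}.$$
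We may assume $y_N>0$, so that $0<y_N\le\dots\le y_0\le\Lambda$. Lemmas 3.7 and 3.9 give
$$y_j\le AS_{jM}\sigma_j,\qquad y_j-y_{j+1}\ge\sigma_j^2/M,\qquad S_{(j+1)M}=S_{jM}+3\sigma_j.\tag{2}$$
For $j<N$, these relations and $1+z\le e^z$ imply
$$y_{j+1}\le y_j\exp\Big(-\frac{\sigma_j}{AMS_{jM}}\Big)\le y_j\Big(\frac{S_{jM}}{S_{(j+1)M}}\Big)^\gamma.$$
Hence $y_N\le\Lambda(S_0/S_{NM})^\gamma$.

By pigeonhole, some block $j<N$ has $y_j-y_{j+1}\le\Lambda/N$. For this block, (2) gives
$$y_N\le y_j\le AS_{NM}\sqrt{M\Lambda/N}.$$
Raising this bound to the power $\gamma$ and multiplying by the previous one eliminates $S_{NM}$:
$$y_N^{1+\gamma}\le\Lambda^{1+\gamma/2}\big(A^2S_0^2M/N\big)^{\gamma/2}.$$
The stated bound follows because $S_0=2(B+1)$ and $\gamma/(2+2\gamma)=\alpha$. If $Q^*=e^gR$ is a comparator of size $B$, then its error is zero and $\Lambda=\mathbb Eg\le B$. ∎

## 4. Lower Bound Analysis

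A *linear family* is the set of distributions under which a given collection of bounded features has prescribed expectations. Such a set is convex and closed in total variation. A marginal constraint is the special case in which the features are all bounded $\mathcal F_i$-measurable functions, and an IPFP step is the I-projection onto that family.

Lemma 3.6 used the fact that these features are closed under truncation. This section shows that Theorem 3.10 is false for general linear families.

### 4.1 Problem Construction

**Base distribution.** Let $\Omega=\{1,2,\dots\}\times\{1,2,3\}$, and call $\{k\}\times\{1,2,3\}$ *level $k$*. The distribution $\nu$ gives mass $w_k=4^{-k}$ to each point of level $k$. We write functions on a level as triples.

For parameters $s_k\in(0,1)$ chosen below, define two functions that vanish outside level $k$:
$$a_k=\big(\log s_k,\ \log(2-s_k),\ 0\big),\qquad b_k=\big(\log w_k,\ \log w_k,\ \log(3-2w_k)\big).$$
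Let $Z_0=a_1$ and $Z_n=b_n+a_{n+1}$ for $n\ge1$. Put $\pi_n=e^{Z_n}\nu$. Every level has the same total mass under $\pi_n$ as under $\nu$, so $\pi_n$ is a distribution. The reference is $R=\pi_0$.

**Features and assignment.** Define
$$x_n=Z_n-Z_{n-1},\qquad n\ge1.$$
Each feature is supported on at most nine points. The two linear families are
$$\mathcal L_1=\{P:\mathbb E_Px_n=\mathbb E_\nu x_n\text{ for all odd }n\},\qquad\mathcal L_2=\{P:\mathbb E_Px_n=\mathbb E_\nu x_n\text{ for all even }n\}.$$
Starting from $R$, we take the I-projection onto $\mathcal L_1$ at odd steps and onto $\mathcal L_2$ at even steps.

**Parameters.** The map $s\mapsto(1-s)\log\frac{2-s}s$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. We can therefore specify $s_k$ through the positive number
$$\theta_k=w_k(1-s_k)\log\frac{2-s_k}{s_k}.$$
Set $\theta_1=6$ and
$$\theta_{k+1}=w_k(1-w_k)\left(\log\frac1{s_k(2-s_k)}-2\log\frac{3-2w_k}{w_k}\right).\tag{3}$$

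### 4.2 The Trajectory

We first check that the recursion never stops.

**Lemma 4.1.** *Recursion (3) is well defined, and $\theta_k\ge1$ for all $k$.*

*Proof.* If $\theta_k>0$, then $s_k$ is defined and
$$\log\frac1{s_k(2-s_k)}=\log\frac{2-s_k}{s_k}-2\log(2-s_k)\ge\frac{\theta_k}{w_k}-2\log2.$$
Thus $\theta_{k+1}\ge(1-w_k)\theta_k-c_k$, where $c_k=2w_k\log(6/w_k)$. We have
$$\prod_k(1-w_k)\ge1-\sum_kw_k=\tfrac23,\qquad\sum_kc_k=\tfrac23\log6+\tfrac89\log4<3.$$
By induction, $\theta_{k+1}\ge6\prod_{j\le k}(1-w_j)-\sum_{j\le k}c_j\ge1$. ∎

The iterates now advance by exactly one level per step.

**Lemma 4.2 (Explicit Iterates).** *The $n$-th iterate of the alternating I-projections is $\pi_n$.*

*Proof.* Fix $n\ge1$, and let $\mathcal L$ be the family used at step $n$. The signed measure $\pi_n-\nu$ equals
$$w_n(1-w_n)(-1,-1,2)\ \text{ on level }n,\qquad w_{n+1}(1-s_{n+1})(-1,1,0)\ \text{ on level }n+1,$$
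and vanishes elsewhere.

For $l\ge0$, let $\Gamma_l=\mathbb E_{\pi_n}Z_l-\mathbb E_\nu Z_l$. If $|l-n|\ge2$, the supports are disjoint and $\Gamma_l=0$. Also $\Gamma_{n+1}=0$, because the first two entries of $b_{n+1}$ are equal. The remaining values are
$$\Gamma_{n-1}=w_n(1-w_n)\log\frac1{s_n(2-s_n)},\qquad\Gamma_n=2w_n(1-w_n)\log\frac{3-2w_n}{w_n}+\theta_{n+1}.$$
They are equal by (3). Hence $\Gamma_l=\Gamma_{l-1}$ for every $l\ge1$ of the same parity as $n$. This says that $\pi_n\in\mathcal L$.

Since $\pi_n=e^{x_n}\pi_{n-1}$ with $x_n$ bounded, every $P\in\mathcal L$ satisfies
$$D(P\|\pi_{n-1})=D(P\|\pi_n)+\mathbb E_Px_n=D(P\|\pi_n)+\mathbb E_\nu x_n.$$
The unique minimizer over $\mathcal L$ is therefore $\pi_n$. ∎

### 4.3 Connection to Excess Entropy

It remains to show that the limit of this trajectory is not optimal.

**Theorem 4.3 (Failure for General Linear Families).** *In the construction of Section 4.1, the alternating I-projections converge in total variation to $\nu\in\mathcal L_1\cap\mathcal L_2$, and $D(\nu\|R)<\infty$. However,*
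$$D(\nu\|R)\ge\min_{Q\in\mathcal L_1\cap\mathcal L_2}D(Q\|R)+\frac14.$$

*Proof.* The distributions $\pi_n$ and $\nu$ differ only on levels $n$ and $n+1$, whose mass tends to zero under both. Convergence follows from Lemma 4.2. By definition $\nu$ lies in both families, and $D(\nu\|R)=-\mathbb E_\nu Z_0$ is finite.

Define a function $v$ by
$$v=\frac{1-s_k}{\theta_k}(-1,1,0)\quad\text{on level }k.$$
By Lemma 4.1, $|v|\le1$. Direct calculation gives
$$\mathbb E_\nu v=0,\qquad\mathbb E_\nu[vb_k]=0,\qquad\mathbb E_\nu[va_k]=1.$$
Thus $\mathbb E_\nu[vZ_n]=1$ for every $n\ge0$, and so $\mathbb E_\nu[vx_n]=0$ for every $n\ge1$. The distribution $\nu'=(1+v/2)\nu$ therefore belongs to both families.

The inequality $\log(1+z)\le z$ gives $D(\nu'\|\nu)\le\mathbb E_\nu[v^2]/4\le1/4$. Consequently,
$$D(\nu'\|R)=D(\nu'\|\nu)-\mathbb E_\nu Z_0-\tfrac12\mathbb E_\nu[vZ_0]\le D(\nu\|R)-\tfrac14.\qquad∎$$

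## Impact Statement

These results concern the convergence of an existing algorithm under exact computation. They do not address sampling or discretization error.

## Appendix A. Omitted Proofs

**Proof of Lemma 3.3.** On $L^1(R)$, let $F(p)=\mathbb E_R[p\log p-p+1]$ for $p\ge0$, and $F(p)=+\infty$ otherwise. The sublevel sets of $F$ are convex, closed by Fatou's lemma, and uniformly integrable by superlinear growth. They are weakly compact by the Dunford–Pettis theorem.

Let $X=\prod_iL^1(\Omega,\mathcal F_i,R)$, whose dual is $\prod_iL^\infty(\Omega,\mathcal F_i,R)$. Define the bounded linear map $\Pi p=(\mathbb E_R[p\mid\mathcal F_i])_i$ and the convex function
$$\Phi(\xi)=\inf\{F(p):\Pi p=\xi\},\qquad\xi\in X.$$
By weak compactness, this infimum is attained whenever it is finite. Hence $\{\Phi\le c\}=\Pi(\{F\le c\})$ is weakly compact, and $\Phi$ is lower semicontinuous. Also $\Phi\ge0$ and $\Phi(\Pi q)=\Lambda$.

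For bounded $\mathcal F_i$-measurable functions $g_i$ with sum $g$, the convex conjugate is
$$\Phi^*(g_1,\dots,g_m)=\sup_p\big(\mathbb E_R[pg]-F(p)\big)=\mathbb E_Re^g-1,$$
with the supremum attained at $p=e^g$. The Fenchel–Moreau theorem gives
$$\Lambda=\sup_g\big(\mathbb Eg-\mathbb E_Re^g+1\big)\le\sup_g\big(\mathbb Eg-\log\mathbb E_Re^g\big).$$
Subtracting $\log\mathbb E_Re^g$ from $g_1$ produces a comparator with error $\Lambda-(\mathbb Eg-\log\mathbb E_Re^g)$. By the last display, this can be made arbitrarily small. ∎

**Proof of Lemma 3.5.** Let $p$ and $p'$ be densities of $P|_{\mathcal F_i}$ and $\mu_i$ with respect to a common measure on $\mathcal F_i$. Put $\delta=\sqrt p-\sqrt{p'}$. Then $p-p'=\delta^2+2\delta\sqrt{p'}$, so
$$|t|\,|p-p'|\le K\delta^2+2|\delta|\,|t|\sqrt{p'}\le2K\delta^2+\frac{t^2p'}K.$$
Integrating proves the first claim. The second is the case $t=\mathbf 1_W$ and $K=1$. ∎
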